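# The Price of a Fixed Kernel in Constrained Optimal Transport: Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For many costs, a Sinkhorn step runs in near-linear time once the Gibbs kernel has been compressed. With side constraints the kernel depends on the multipliers, and Tang et al. (2024) identify this as the obstacle to using compression in their $O(n^2)$ step. We determine how much of the speedup survives in a query model. An entry of the cost kernel takes unit work, and a matrix-vector product of inverse-polynomial relative precision takes work $n$. For a bounded number of ranking constraints ($d=1$), and for a squared Euclidean constraint on a grid of fixed dimension $d$, the worst-case work of a scaling step of accuracy $n^{-3}$ is
$$\tilde\Theta\big(\min\{n^2,\ n^{3/2}\eta^{d/4},\ n(\eta/\gamma)^{d/2}\}\big).$$
Here $\eta\ge1$ is the regularization parameter and $\gamma\le 1/16$ is the feasibility margin. The lower bound also holds for every randomized algorithm that finds an $n^{-3}$-stationary dual point. For fixed $\eta$, a complete solver attains it when only queries are charged, so one ranking constraint raises the worst-case work from $\tilde O(n)$ to $\tilde\Theta(n^{3/2})$. For one unstructured $0/1$ constraint with constant margin, we prove that a solver of this accuracy needs work $\Omega(n^2)$.

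## 1 Introduction

Entropic optimal transport (OT) scales to large problems because the Sinkhorn algorithm (Cuturi, 2013) uses the cost matrix $C$ only through products with the kernel $G=\exp(-\eta C)$. One can often spend time offline building a representation of $G$ that makes these products fast. This work concerns transport with side constraints, such as
$$\min_{P\ge0,\ P\mathbf 1=r,\ P^\top\mathbf 1=c} C\cdot P\quad\text{subject to}\quad D\cdot P\ge0. \tag{1}$$

Tang et al. (2024) solve the entropic version of (1) by alternating row scaling, column scaling and an update of a multiplier $a$. The matrix being scaled is now the entrywise product $G\odot\exp(aD)$, and each step costs $O(n^2)$. They carry several acceleration techniques over to this setting. Kernel approximation is their stated exception, because the compression would have to be repeated whenever $a$ moves. This leaves a quantitative question:

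> How cheap can a constrained Sinkhorn step be if the cost kernel is compressed once and never rebuilt?

We answer it up to logarithmic factors for methods that use the kernel through products and entries. For general constraints, quadratic work is necessary. For the ranking and Euclidean constraints in the experiments of Tang et al., it can be reduced, and we find the optimal exponents. The key fact is that the significant entries of a step form an almost monotone set, which is small when the multiplier is large. The same counting lemma gives the algorithm and limits what one product can reveal.

### 1.1 Contributions

Let $\gamma$ be the feasibility margin defined in Section 2, and put
$$\bar\eta=1+\frac{\eta}{\log n},\qquad W=n\cdot\min\Big\{n,\ \sqrt n\,\bar\eta^{\,d/4},\ (\bar\eta/\gamma)^{d/2}\Big\}. \tag{2}$$
The last term is omitted when $\gamma=0$. Our results are as follows.

- For ranking and grid constraints, a step can be computed with work $O(W\log^d n)$ and $\tilde O(W)$ other operations (Theorem 1).
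- For these constraints and fixed $\eta$, the whole problem can be solved with work $\tilde O(W)$. This bound counts queries only (Theorem 2).
- For $\gamma\le1/16$ and accuracy $n^{-3}$, work $\Omega(W)$ is necessary both for one step and for any solver. Finite precision of the products is used only when $\eta\gg\log n$ (Theorem 3).
- For one unstructured constraint with margin $1/3$, a solver of accuracy $n^{-3}$ needs work $\Omega(n^2)$, even with exact products (Theorem 4).
- Outside the query model, solving to accuracy $n^{-4}$ with a linear-time kernel and one ranking constraint of zero margin is as hard as multiplying $\sqrt n\times\sqrt n$ binary matrices (Proposition 1).

### 1.2 Related literature

**Constrained optimal transport.** Projection methods for constrained entropic OT go back to Benamou et al. (2015). Eckstein and Lakhal (2025) and Peyré (2026) bound their iteration counts, whereas we study access to the kernel. For group-fairness constraints (Bleistein et al., 2026), the factor $\exp(aD)$ is constant on blocks and has small rank at every multiplier. Our constraints lack this property. We know of no earlier lower bound for constrained OT in our model, and of no subquadratic step for these constraints that allows an arbitrary black-box kernel and arbitrary multipliers.

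**Kernel approximation.** Fast products come from convolutions (Solomon et al., 2015), Nyström approximation (Altschuler et al., 2019), positive features (Scetbon and Cuturi, 2020) and graph structure (Choromanski et al., 2026). Our algorithm applies the Gaussian identity behind positive features, together with truncation as in Schmitzer (2019), to the constraint factor. Gasteiger et al. (2021) combine low-rank and sparse terms for unconstrained OT. Balancing large blocks against small ones recalls the string-matching algorithm of Abrahamson (1987).

**Query lower bounds.** Conditioning a Gaussian matrix on adaptive products is a standard technique (Sun et al., 2021). The closest lower bound is that of Amsel et al. (2024), for recovering a prescribed sparsity pattern from products. It does not apply here, since our algorithms may also read entries and need not recover any of them. Allowing both kinds of query leads to matrix rigidity (Valiant, 1977), as it does for systematic data structures (Natarajan Ramamoorthy and Rashtchian, 2020). We use a robust form of the untouched-minor argument (Shokrollahi et al., 1997) and the sign-pattern count of Alon et al. (1985).

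## 2 Theoretical foundations of the fixed-kernel model

**Notations.** The product $M\cdot M'$ is the entrywise inner product, and $\odot$ is the entrywise product. Matrix exponentials, logarithms and norms are entrywise. We write $\mathcal U$ for the set of transport plans between the positive probability vectors $r,c\in\mathbb R^n$. The notation $\tilde O$ hides powers of $\log n$. Constants may depend on $d$, on the number of constraints and on the precision exponent $\kappa$ below. Throughout, $n$ is sufficiently large.

**Background.** Let $C\in[0,1]^{n\times n}$ and $\eta\ge1$. The constraints are $D_m\cdot P\ge0$ for $m\le K$ and $D_m\cdot P=0$ for $K<m\le K+L$. We assume $\|D_m\|_\infty\le1$ and $K+L=O(1)$. For a dual point $z=(x,y,a)$, define
$$M_{ij}=\exp\Big(x_i+y_j+\sum_m a_m(D_m)_{ij}\Big),\qquad P=G\odot M,\qquad s_k=e^{-a_k-1}\quad(k\le K),$$
$$F(z)=\|P\|_1+\sum_{k\le K}s_k-r\cdot x-c\cdot y .$$
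Our variables are $(\eta x-\mathbf 1,\eta y,\eta a)$ in the notation of Tang et al., and their Lyapunov function is $(1-F)/\eta$. The gradient of $F$ consists of $P\mathbf 1-r$, $P^\top\mathbf 1-c$, the numbers $D_k\cdot P-s_k$ for $k\le K$, and $D_m\cdot P$ for $m>K$. A point is *$\epsilon$-stationary* if $\|\nabla F(z)\|_1\le\epsilon$. This is the criterion in their Theorem 3.

The point $z_0=(-2\log n\cdot\mathbf 1,0,0)$ has $F(z_0)\le2\log n+K+1$. Their algorithm decreases $F$. If it starts from $y=0$ and $a=0$, then after the first row scaling it stays in
$$\mathcal Z=\{z:F(z)\le4\log n\}.$$

The constraints have *margin* $\gamma\in[0,1]$ if, for every choice of signs $\sigma_m$ with $\sigma_m=1$ for $m\le K$, some $Q\in\mathcal U$ satisfies $\sigma_mD_m\cdot Q\ge\gamma$ for all $m$. Every feasible problem has margin $0$.

**Structured constraints.** We consider two families.

- *Ranking constraints* are $D_m=g_mv^\top-t_m\mathbf 1\mathbf 1^\top$, with relevance vectors $g_m\in[-1,1]^n$ and a common discount vector $v\in[0,1]^n$. For these we set $d=1$.
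- A *grid constraint* has rows and columns indexed by $[N]^d$, with $n=N^d$, and $D_{ij}=(t-\|i-j\|^2)/(2dN^2)$.

**Query model.** The algorithm knows everything except $C$. It may make two kinds of adaptive query.

- It may read an entry $G_{ij}$, at work $1$.
- It may ask for $Gu$ or $G^\top u$ for any $u\in\mathbb R^n$, at work $n$. The entrywise error is at most $\delta G|u|$ or $\delta G^\top|u|$, respectively.

Here $\delta=n^{-\kappa}$ for a fixed $\kappa>3$, which may be arbitrarily large. This error bound covers both floating-point products and compression with small relative error. Products are *exact* if $\delta=0$. A randomized algorithm must succeed with probability $2/3$ for every cost and every valid way of answering.

Without constraints, a scaling step takes work $n$. At fixed $\eta$, inverse-polynomial accuracy then takes $O(\log n)$ steps (Franklin and Lorenz, 1989).

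## 3 Main algorithm

**Main idea of the algorithm.** In both families, $\sum_ma_m(D_m)_{ij}$ equals $\langle p_i,q_j\rangle$ plus a row term and a column term, for known $p_i,q_j\in\mathbb R^d$. A step therefore reduces to *tilted products*
$$o_i=\sum_jG_{ij}\,e^{\langle p_i,q_j\rangle}u_j,\qquad u\ge0. \tag{3}$$
A weak tilt is a short sum of nonnegative rank-one matrices, and each term needs one product with $G$. Under a strong tilt, few terms of (3) matter, and their entries can be read directly.

**Implementation detail.** Put $\ell=\log(n/\delta)$ and $\Lambda=\eta+\ell$. With $\psi_j=\log u_j$, define
$$\phi(p)=\max_j\{\langle p,q_j\rangle+\psi_j\},\qquad E=\{(i,j):\langle p_i,q_j\rangle+\psi_j\ge\phi(p_i)-\Lambda\}.$$
The set $E$ does not depend on $C$.

> **Algorithm 1 (tilted product).** Run the cheapest of the following options.
>
> 1. Read all entries of $G$.
> 2. Expand the tilt into nonnegative rank-one terms by Lemma 2, and make one product per term.
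> 3. Discard the pairs outside $E$. For a grid constraint, read the entries in $E$. For ranking constraints, split $E$ into rectangles whose row sets are dyadic intervals. Read the rectangles with few rows, and apply option 2 to each of the others.

**Complexity analysis of Algorithm 1.** The next theorem covers both scalings, as well as the value, gradient and Hessian used in the multiplier update. Its proof is in Appendix A.

**Theorem 1.** *Consider ranking constraints or a grid constraint with margin $\gamma\ge0$, and let $z\in\mathcal Z$. A deterministic algorithm computes*

- *$P\mathbf 1$ and $P^\top\mathbf 1$, with entrywise relative error $O(\delta)$;*
- *all $P\cdot D_m$ and $P\cdot(D_m\odot D_{m'})$, with error $O(\delta)\|P\|_1$.*

*It uses work $O(W\log^dn)$ and $\tilde O(W)$ further operations on real numbers.*

### 3.1 Acceleration at fixed regularization

For fixed $\eta$, the Hessian of $F$ is within a constant factor of the Hessian for zero cost, and the latter is known. Using the zero-cost problem as a preconditioner reduces the number of gradient evaluations to $O(\log n)$. The proof is in Appendix B.

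**Theorem 2.** *Fix $\eta$ and $\kappa'>0$, and let $\kappa$ be large enough in terms of $\kappa'$. For ranking constraints or a grid constraint with margin $\gamma\ge0$, a deterministic algorithm finds an $n^{-\kappa'}$-stationary point with work*
$$O\big(n\min\{\sqrt n,\gamma^{-d/2}\}\log^{d+1}n\big).$$
*The constant depends on $\eta$ and $\kappa'$. Computation between queries is not charged.*

## 4 Lower bound analysis

Our main result shows that every term in (2) is necessary. Its proof is in Appendix C.

**Theorem 3.** *Let $n=N^d$ with $N$ a power of two, and let $\eta\ge1$ and $0\le\gamma\le1/16$. There is a grid inequality constraint with uniform marginals and margin $\gamma$ for which each of the following tasks requires work $\Omega(W)$ from every randomized algorithm:*

*(a) finding an $n^{-3}$-stationary point;*

*(b) given $(x,y,a)\in\mathcal Z$, finding $x'$ with $\|P(x',y,a)\mathbf 1-r\|_1\le n^{-3}$.*

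*For $d=1$, the same holds for a ranking constraint with $g_i=v_i=i/n$. If $\eta=O(\log n)$, the bound holds even with exact products.*

A successful algorithm must know the total mass of its plan, which is a linear function of $G$. We show that stationarity spreads this plan over many small diagonal blocks. At small $\eta$, such a plan is far from every sum of a low-rank and a sparse matrix, so the queries cannot determine its mass. At large $\eta$, we choose a cost that opposes the constraint. Each product then sees only an almost anti-monotone set of entries in a few blocks.

Without structure, compression gives no asymptotic gain in this model. The proof of the next theorem is in Appendix D.

**Theorem 4.** *For even $n$, there is $A\in\{0,1\}^{n\times n}$ such that the constraint $A\cdot P\ge2/3$ has margin $1/3$ under uniform marginals and has the following property. For every $\eta\ge1$, finding an $n^{-3}$-stationary point requires work $\Omega(n^2)$ from every randomized algorithm, even with exact products.*

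*Remark.* Finite precision cannot be dropped from Theorem 3(b) at large $\eta$. For $d=1$, the matrix $\exp(aD)$ is Toeplitz. By Dvir and Liu (2020), it is the sum of a matrix of rank $o(n)$ and a matrix with $o(n^2)$ nonzero entries. Exact products therefore give a step with work $o(n^2)$ for every $\eta$.

## 5 Examples

**Ranking under constraints.** The discounted cumulative gain constraints of Tang et al. share one discount vector, so Theorem 1 applies to them. Over all ranking constraints, the worst-case work of a step is $\tilde\Theta(\min\{n^2,n^{3/2}\eta^{1/4}\})$. At $\eta=n$ this is $\tilde\Theta(n^{7/4})$, and a constant margin lowers it to $\tilde\Theta(n^{3/2})$.

**Euclidean budget on images.** For $d=2$, the worst-case work is $\tilde\Theta(\min\{n^2,n^{3/2}\sqrt\eta,n\eta/\gamma\})$. Once $\eta\ge n\log n$, it is $\Theta(n^2)$ even at constant margin. Particular costs may be easier. For example, the Manhattan cost separates over coordinates together with the constraint.

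**An explicit fast kernel.** Theorems 3 and 4 do not cover methods that inspect the compressed representation. The following reduction, proved in Appendix E, gives a barrier for those methods too. It uses the fact that a batch of Sinkhorn problems with a common kernel involves matrix-matrix products (Cuturi, 2013).

**Proposition 1.** *Let $n=N^2$ and $\eta=1$. Consider costs on $[N]^2$ that depend only on the first coordinates of the two points. Such a cost has an explicit description of size $n$, and exact kernel products take $O(n)$ operations. Suppose an algorithm finds $n^{-4}$-stationary points in $T(n)$ operations for these costs, arbitrary marginals and one feasible ranking constraint. Then two $N\times N$ binary matrices can be multiplied in $T(N^2)+O(N^2)$ operations on real numbers.*

Thus $T(n)=O(n^{3/2-\beta})$ with $\beta>0$ would give subcubic matrix multiplication, and near-linear time would give near-quadratic matrix multiplication.

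## 6 Conclusion

At high accuracy, a kernel compressed once remains useful for ranking and grid constraints, and (2) gives the optimal work per step up to logarithmic factors. For general constraints, quadratic work is unavoidable in the query model. Our bounds for a complete solve match only at fixed $\eta$, and Theorem 2 does not bound running time. Closing these two gaps remains open, as do the optimal work at low accuracy and the case of arbitrary point clouds in dimension two or more.

## A Proof of Theorem 1

**Lemma 1.** *If the margin is $\gamma$, then $F(z)\ge\gamma\|a\|_1-\eta-2K$ for all $z$. On $\mathcal Z$, both $\gamma\|a\|_1$ and $\|P\|_1$ are $O(\eta+\log n)$.*

*Proof.* Take $Q$ from the definition of the margin, with $\sigma_m$ the sign of $a_m$ for $m>K$. Since $0\le Q_{ij}\le1$, we have $P_{ij}\ge Q_{ij}\log P_{ij}$. Summing gives
$$F(z)\ge-\eta+\sum_ma_m\,D_m\cdot Q+\sum_ks_k .$$
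Each term $a_mD_m\cdot Q$ is at least $\gamma|a_m|$, unless $m\le K$ and $a_m<0$. In that case $a_mD_m\cdot Q+s_m\ge-|a_m|+e^{|a_m|-1}\ge|a_m|-2$. This proves the first claim and the bound on $\gamma\|a\|_1$.

Subtracting $\log2$ from every $x_i$ changes $F$ by $\log2-\|P\|_1/2$. The first claim at the new point bounds $\|P\|_1$. ∎

**Lemma 2.** *Let the $p_i$ lie in a cube of side $A$, and the $q_j$ in a cube of side $B$. Then $(e^{\langle p_i,q_j\rangle})$ is approximated, with entrywise relative error $O(e^{-\ell})$, by an explicit sum of $O(\sqrt{AB\ell}+\ell)^d$ nonnegative rank-one matrices.*

*Proof.* It suffices to treat $d=1$ and multiply over coordinates. The case $AB=0$ is trivial. Translating the $p_i$ or the $q_j$ only rescales columns or rows, and $(p,q)\mapsto(\lambda p,q/\lambda)$ changes nothing. We may thus assume $p,q\in[0,\sqrt{AB}]$. For $h=\ell^{-1/2}$,
$$\sum_{k\in\mathbb Z}e^{p^2/2-(p-kh)^2}e^{q^2/2-(q-kh)^2}=e^{pq}\sum_{k\in\mathbb Z}e^{-2(kh-(p+q)/2)^2}.$$
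By Poisson summation, the last sum is $h^{-1}\sqrt{\pi/2}\,(1+O(e^{-\pi^2\ell/2}))$. The terms with $kh\notin[-2\sqrt\ell,\sqrt{AB}+2\sqrt\ell]$ form a fraction $O(e^{-\ell})$ of it. At most $\sqrt{AB\ell}+4\ell+1$ terms remain. ∎

The next lemma is a discrete form of the parametrization of monotone sets due to Minty (1962).

**Lemma 3.** *Suppose any two pairs in $E\subseteq[N]^d\times[N]^d$ satisfy $\langle i-i',j-j'\rangle\ge-\rho^2$, where $\rho\ge0$. Then $|E|\le(2N)^d(1+\rho)^d$.*

*Proof.* The sum $i+j$ takes at most $(2N)^d$ values. Two pairs with the same sum have $\|i-i'\|\le\rho$. ∎

*Proof of Theorem 1.* Each $D_m$ and each $D_m\odot D_{m'}$ is a signed sum of $O(1)$ bounded nonnegative rank-one matrices. It is therefore enough to compute (3), and its transpose, with relative error $O(\delta)$. The two cases are symmetric. Option 1 takes work $n^2$.

For option 2, use $(G\odot\xi\chi^\top)u=\xi\odot G(\chi\odot u)$. All query vectors are nonnegative, so the relative error is $O(\delta)$. In both families $AB=O(\|a\|_1)$, which is $O(\bar\eta\ell/\gamma)$ by Lemma 1. The work is $O(n(\bar\eta/\gamma)^{d/2}\ell^d)$.

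It remains to achieve work $O(n^{3/2}(\Lambda\ell)^{d/4})$, which is $O(n^{3/2}\bar\eta^{d/4}\ell^{d/2})$. Since $e^{-\eta}\le G_{ij}\le1$, the terms of $o_i$ outside $E$ total at most
$$ne^{\phi(p_i)-\Lambda}=\delta e^{\phi(p_i)-\eta}\le\delta o_i .$$
For $(i,j),(i',j')\in E$, compare $j$ with $j'$ in row $i$, and $j'$ with $j$ in row $i'$. Adding the two inequalities gives
$$\langle p_i-p_{i'},q_j-q_{j'}\rangle\ge-2\Lambda. \tag{4}$$

*Ranking constraints.* Sort the rows by $p_i$. The function $p\mapsto\phi(p)-pq_j-\psi_j$ is convex, so column $j$ of $E$ is an interval of rows. Split this interval into dyadic intervals, with at most two of each length. Let $J_I$ be the set of columns that use the dyadic interval $I$. The rectangles $I\times J_I$ partition $E$.

By (4), the range of $p$ on $I$ times the range of $q$ on $J_I$ is at most $2\Lambda$. Lemma 2 therefore handles one rectangle with $R=O(\sqrt{\Lambda\ell})$ products.

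Use these products when $|I|\ge b$, which holds for at most $2n/b$ intervals. The other rectangles contain at most $4b$ entries per column, and we read them. The work is at most $2n^2R/b+4nb$. Taking $b=\sqrt{nR}$ gives the claim. The intervals are found in $\tilde O(n)$ operations from the upper envelope $\phi$ and binary search.

*Grid constraint.* Here $\langle p_i,q_j\rangle=\beta\langle i,j\rangle$. After reflecting the columns if necessary, $\beta\ge0$.

If $\beta\le\sqrt{\Lambda/\ell}/N$, then $AB\le N\sqrt{\Lambda/\ell}$, and option 2 uses $O(\sqrt n(\Lambda\ell)^{d/4})$ products. Otherwise, (4) and Lemma 3 with $\rho^2=2\Lambda/\beta$ give $|E|=O(n^{3/2}(\Lambda\ell)^{d/4})$.

To list $E$, first compute by upper envelopes the tables
$$\Psi_k(j_1,\dots,j_k,i_{k+1},\dots,i_d)=\max_{j_{k+1},\dots,j_d}\Big\{\psi_j+\beta\sum_{l>k}i_lj_l\Big\},\qquad 0\le k\le d,$$
each of size $n$. Given $i$ and $j_1,\dots,j_{k-1}$, the values $j_k$ that extend to a pair in $E$ are those for which $(j_k,\Psi_k)$ lies in a known halfplane. Planar halfplane reporting takes $O(\log N)$ time plus the size of the output, after $O(N\log N)$ preprocessing (Chazelle et al., 1985). Recursing over $k$ lists $E$ in $\tilde O(n+|E|)$ operations. ∎

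## B Proof of Theorem 2

We use the relative smoothness argument of Lu et al. (2018), with gradient errors. Put $\epsilon=n^{-\kappa'}$, $\lambda=\epsilon^2/n^2$ and $\mu=e^{-\eta}$. Define
$$\Phi(z)=F(z)+\tfrac\lambda2\|z\|_2^2,\qquad H(z)=\|M(z)\|_1+\sum_ks_k+\tfrac\lambda2\|z\|_2^2 .$$
Since $\mu\le G_{ij}\le1$, both $H-\Phi$ and $\Phi-\mu H$ are convex. Let $B(u,z)=H(u)-H(z)-\nabla H(z)\cdot(u-z)$, so that $B(u,z)\ge\frac\lambda2\|u-z\|_2^2$.

Starting at $z_0$, compute $\nabla\Phi(z_t)$ by Theorem 1, with some error $e_t$, and set
$$z_{t+1}=\arg\min_z\{(\nabla\Phi(z_t)+e_t)\cdot z+B(z,z_t)\}.$$
The minimization makes no queries. Its optimality condition gives, for every $u$,
$$(\nabla\Phi(z_t)+e_t)\cdot(z_{t+1}-u)=B(u,z_t)-B(u,z_{t+1})-B(z_{t+1},z_t).$$
Combining this with the two convexity properties yields
$$\Phi(z_{t+1})-\Phi(u)\le(1-\mu)B(u,z_t)-B(u,z_{t+1})+e_t\cdot(u-z_{t+1}).$$
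Let $z^*$ minimize $\Phi$. Take $u=z_t$ and then $u=z^*$, and absorb the last term by strong convexity. We obtain
$$\Phi(z_{t+1})\le\Phi(z_t)+\frac{\|e_t\|_2^2}{2\lambda},\qquad B(z^*,z_{t+1})\le(1-\mu)B(z^*,z_t)+\frac{\|e_t\|_2^2}{2\lambda}. \tag{5}$$

We have $\Phi(z_0)\le3\log n$. By Lemma 1 and Theorem 1, $\|e_t\|_2=O(\delta\log n)$ whenever $z_t\in\mathcal Z$. For large $\kappa$, the first inequality in (5) therefore keeps the iterates in $\mathcal Z$ for $O(\log n)$ steps.

Lemma 1 also gives $\lambda\|z^*\|_2^2=O(\log n)$. Hence
$$\|\nabla F(z^*)\|_1=\lambda\|z^*\|_1=O(\sqrt{\lambda n\log n})\le\epsilon/2 .$$
In particular $\|P(z^*)\|_1$ and the $s_k(z^*)$ are $O(1)$. It follows that $H(z^*)=O(\log n)$ and $B(z^*,z_0)=n^{O(1)}$.

For large $\kappa$, the second inequality in (5) now gives $\|z_T-z^*\|_1\le\epsilon/n$ for some $T=O(\log n)$. The plans and slacks at $z_T$ and $z^*$ then agree within a factor $1\pm O(\epsilon/n)$, so $z_T$ is $\epsilon$-stationary. Each step takes work $O(W\log^dn)$. ∎

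## C Proof of Theorem 3

In this appendix and the next, the marginals are uniform, there is one inequality constraint, and $\epsilon=2n^{-3}$. We draw the kernel at random, so it suffices to consider deterministic algorithms with a fixed work budget.

### C.1 Stationary plans are spread out

**Lemma 4.** *Suppose $-\theta-1\le\log G\le0$ with $\theta\ge0$, and the margin is $\gamma_0\ge n^{-2}/16$. If $z$ is $\epsilon$-stationary, then $|a|=O((\theta+\log n)/\gamma_0)$, and every $Q\in\mathcal U$ satisfies*
$$Q\cdot\log P=P\cdot\log P+(Q-P)\cdot\log G+a\,D\cdot Q+O\big(1+\epsilon(\theta+\log n)/\gamma_0\big). \tag{6}$$

*Proof.* From $s=e^{-a-1}\le D\cdot P+\epsilon\le3$ we get $a\ge-3$ and $|a|s=O(1)$.

All row and column sums of $P$ lie in $[1/(2n),2/n]$. Comparing two rows gives $|x_i-x_{i'}|\le\theta+2|a|+O(1)$. Shift $x$ and $y$ by opposite constants so that $x_1=0$. The column sums then show that $\|x\|_\infty$ and $\|y\|_\infty$ are $O(\theta+|a|+\log n)$.

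Expand $\log P$ to obtain
$$(Q-P)\cdot\log P=(Q-P)\cdot\log G+(r-P\mathbf 1)\cdot x+(c-P^\top\mathbf 1)\cdot y+a(D\cdot Q-D\cdot P).$$
Since $|D\cdot P-s|\le\epsilon$, this is (6) with error $O(1+\epsilon(\theta+|a|))$.

Now take $Q$ with $D\cdot Q\ge\gamma_0$. We have $Q\cdot\log P\le0$, $P\cdot\log P\ge-2\log n-O(1)$ and $(Q-P)\cdot\log G\ge-\theta-1$. For $a>0$ this gives $a\gamma_0\le O(\theta+\log n)+O(\epsilon a)$. As $\epsilon=o(\gamma_0)$, both claims follow. ∎

**The instances.** Let $w$ be a power of two with
$$\max\{\sqrt N,\,4\sqrt\gamma N\}\le w\le N .$$
Partition $[N]^d$ into cubes of side $w$, and let $\mathcal B$ be the set of pairs $(i,j)$ in a common cube. Put $\tau=1/|\mathcal B|=1/(nw^d)\ge n^{-2}$. The plan $Q_{\mathcal B}$ equal to $\tau$ on $\mathcal B$ belongs to $\mathcal U$.

Choose the threshold $t=d(w^2-1)/6$, so that $D\cdot Q_{\mathcal B}=0$. The diagonal plan shows that the constraint has margin $\gamma_0=w^2/(16N^2)\ge\gamma$.

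For a parameter $\zeta\in[0,\ell]$, put $\theta=2d\zeta w^2$ and
$$\log G^0_{ij}=\min\{\zeta\|i-j\|^2,\theta\}-\theta-\tfrac12 .$$
Call $G$ *admissible* if $\frac23G^0\le G\le\frac32G^0$. Then $-\theta-1\le\log G\le0$, so $G$ comes from a cost in $[0,1]$ provided $\theta+1\le\eta$.

For task (b), the given point is $x=-2\log n\cdot\mathbf 1$, $y=0$ and $a=2dN^2(\zeta+w^{-2})$. Since $\zeta t\le\theta$, its plan has entries $O(n^{-2})$, so it lies in $\mathcal Z$.

An output $z$ determines the matrix $X=G^0\odot M(z)$, which the algorithm knows.

**Lemma 5.** *There is a constant $\alpha\in(0,1]$ with the following property. If $G$ is admissible and $z$ solves either task to accuracy $\epsilon$, then*

*(i) $|\,\|P\|_1-1|\le\epsilon$;*

*(ii) $\|X\|_1\le2$, and $X_{ij}\ge\alpha\tau$ on at least three quarters of $\mathcal B$.*

*Proof.* Claim (i) is immediate and gives $\|X\|_1\le2$. It remains to show $P_{ij}=\Omega(\tau)$ on three quarters of $\mathcal B$.

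For task (b), the choice of $a$ gives $P_{ij}=O(\rho_i)e^{-\|i-j\|^2/w^2}$ everywhere and $P_{ij}=\Omega(\rho_i)$ on $\mathcal B$, for some row factors $\rho_i$. Row $i$ sums to $O(\rho_iw^d)$ and to at least $1/(2n)$. Hence $\rho_i=\Omega(\tau)$.

For task (a), apply (6) to $Q_{\mathcal B}$. Its error is $O(1)$, because $(\theta+\log n)/\gamma_0=O(N^2\log n)$. From $D\cdot P\ge-\epsilon$ we get
$$\sum_{ij}P_{ij}\|i-j\|^2\le t+O(N^2\epsilon). \tag{7}$$
We have $\log G_{ij}\le\zeta\|i-j\|^2-\theta+O(1)$, with equality up to $O(1)$ on $\mathcal B$. Thus (7) gives $(Q_{\mathcal B}-P)\cdot\log G\ge-O(1)$.

The matrix $\Gamma_{ij}=\tau e^{-\|i-j\|^2/w^2}$ has mass $O(1)$. Summing $P_{ij}\log(P_{ij}/\Gamma_{ij})\ge P_{ij}-\Gamma_{ij}$ and using (7) gives $P\cdot\log P\ge\log\tau-O(1)$.

By (6), the average of $\log(P_{ij}/\tau)$ over $\mathcal B$ is therefore at least $-O(1)$. The average of its positive part is at most $\|P\|_1\le2$. So its negative part has bounded average, and Markov's inequality finishes the proof. ∎

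### C.2 The case $\eta=O(\log n)$, with exact products

Take $\zeta=0$ and
$$G_{ij}=e^{-1/2}(1+\Xi_{ij}/\log n), \tag{8}$$
with independent standard Gaussians $\Xi_{ij}$. With probability $1-o(1)$ we have $\|\Xi\|_\infty\le3\sqrt{\log n}$, and then $G$ is admissible. On other inputs, extend the algorithm arbitrarily within its budget.

Suppose the algorithm makes $m$ products and reads a set $S$ of entries. Each number it receives is equivalent to a value $Y\cdot\Xi$, where $Y$ is determined by earlier answers. Let $\mathcal V$ be the span of these matrices $Y$. Every element of $\mathcal V$ agrees outside $S$ with a matrix of rank at most $m$.

By induction over the queries, the component of $\Xi$ orthogonal to $\mathcal V$ remains standard Gaussian given the transcript. The quantity $\sum_{ij}P_{ij}=\|X\|_1+X\cdot\Xi/\log n$ is therefore conditionally Gaussian, with standard deviation $\operatorname{dist}_2(X,\mathcal V)/\log n$. For every fixed $\alpha'>0$, it follows that
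$$\mathbb P\Big[\operatorname{dist}_2(X,\mathcal V)\ge\alpha'n^{-2}\ \text{ and }\ \Big|\sum_{ij}P_{ij}-1\Big|\le\epsilon\Big]=O\Big(\frac{\log n}{n}\Big). \tag{9}$$

Let $b=n/w^d\le\sqrt n$ be the number of cubes, so that $\tau=b/n^2$. Assume the work is at most $\alpha nb/256$. Then $m\le\alpha b/256$ and $\tau|S|\le1/256$. We claim that property (ii) implies
$$\operatorname{dist}_2(X,\mathcal V)\ge\alpha n^{-2}. \tag{10}$$

If $m=0$, some entry outside $S$ is at least $\alpha\tau$, and (10) follows. Otherwise $\alpha b\ge256$, so $k=\lfloor\alpha b/32\rfloor$ exceeds $2m$.

Draw $k$ independent uniform pairs $(i_h,j_h)$ from $\mathcal B$. For $h\ne h'$, the pair $(i_h,j_{h'})$ is uniform over all $n^2$ positions. Call $h$ *bad* if one of the following events occurs.

1. $X_{i_hj_h}<\alpha\tau$. This has probability at most $1/4$.
2. $(i_h,j_{h'})\in S$ for some $h'$, possibly equal to $h$. This has probability at most $|S|(\tau+k/n^2)\le1/8$.
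3. $\sum_{h'\ne h}X_{i_hj_{h'}}>\alpha\tau/2$. By Markov's inequality, this has probability at most $4k/(\alpha b)\le1/8$.

In some outcome, at least $k/2>m$ indices are not bad. The square array $(X_{i_hj_{h'}})$ on these indices avoids $S$. Each of its diagonal entries exceeds the rest of its row by at least $\alpha\tau/2$.

Suppose $Y\in\mathcal V$ had $\|X-Y\|_\infty<\alpha\tau/(2k)$. The corresponding array of $Y$ would be strictly diagonally dominant, hence nonsingular. But its rank is at most $m$, a contradiction. Since $\alpha\tau/(2k)\ge16n^{-2}$, this proves (10).

By Lemma 5, (9) and (10), the success probability is $o(1)$. The required work is thus $\Omega(nb)$. The smallest allowed $w$ gives $b=\Omega(\min\{\sqrt n,\gamma^{-d/2}\})$, which proves the bound $\Omega(W)$ in this case.

### C.3 The case $\eta\ge2d\ell+1$

Put $\nu=(\eta-1)/(2d\ell)$. Then $\nu\ge1$ and $\nu=\Theta(\bar\eta)$. Choose $\zeta=\ell\min\{1,\nu/w^2\}$, so that $2\ell\le\theta\le\eta-1$. Let
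$$G_{ij}=G^0_{ij}(1+\Xi_{ij}/3),$$
where the $\Xi_{ij}$ are independent uniform signs on $\mathcal B$ and zero elsewhere. Every such kernel is admissible.

For a query $Gu$, call $(i,j)\in\mathcal B$ *visible* if
$$G^0_{ij}|u_j|>e^{-\ell}\max_kG^0_{ik}|u_k| .$$
Answer the query using $G$ at visible positions and $G^0$ elsewhere. The error in row $i$ is at most $\frac13ne^{-\ell}\max_kG^0_{ik}|u_k|\le\delta(G|u|)_i$, so the answer is valid. Transposed queries are treated symmetrically.

We count the visible positions. Let $j_0$ maximize $|u_j|$. If $(i,j)$ is visible, then $\log G^0_{ij_0}<\log G^0_{ij}+\ell$. On $\mathcal B$ we have $\zeta\|i-j\|^2\le\theta/2$, so
$$\min\{\zeta\|i-j_0\|^2,\theta\}<\theta/2+\ell\le\theta .$$
Hence $\|i-j_0\|^2<2dw^2$, and only $O(1)$ cubes contain visible pairs.

Take two visible pairs $(i,j)$ and $(i',j')$ in one cube. Multiplying their defining inequalities gives
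$$G^0_{ij}G^0_{i'j'}>e^{-2\ell}G^0_{ij'}G^0_{i'j} .$$
All four positions lie in $\mathcal B$, so this says $\langle i-i',j-j'\rangle<\ell/\zeta$. Reflect the columns of the cube and apply Lemma 3 with side $w$. One product therefore has $O(w^d(\ell/\zeta)^{d/2})$ visible positions.

Reveal to the algorithm the signs at all positions that it reads or makes visible. These positions depend only on its queries, so the other signs stay independent and uniform. If the work is below a small constant times
$$\min\{nw^d,\ n^2(\zeta/\ell)^{d/2}\}=\min\{nw^d,\ n^2,\ n^2\nu^{d/2}/w^d\}, \tag{11}$$
then at most half of $\mathcal B$ is revealed.

If the output satisfies (ii), some unrevealed position has $X_{ij}\ge\alpha n^{-2}$. Flipping its sign changes $\|P\|_1$ by $\frac23X_{ij}>2\epsilon$. So (i) has conditional probability at most $1/2$, and the algorithm cannot succeed with probability $2/3$.

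Finally, let $w$ be the smallest power of two that is at least $\min\{N,\max\{\sqrt N\nu^{1/4},4\sqrt\gamma N\}\}$. Then (11) is
$$\Omega\big(\min\{n^2,\ n^{3/2}\nu^{d/4},\ n(\nu/\gamma)^{d/2}\}\big)=\Omega(W).$$

### C.4 The ranking form

Suppose $r\cdot u+c\cdot u'=0$. Adding $u\mathbf 1^\top+\mathbf 1u'^\top$ to $D$ preserves the margin and replaces $F(x,y,a)$ by $F(x+au,y+au',a)$. Under this change of variables, $\|\nabla F\|_1$ changes by a factor of at most $1+\max\{\|u\|_\infty,\|u'\|_\infty\}$.

For $d=1$, let $u=u'$ be the vector $(i^2/(2N^2))_i$ minus its mean. Then $D_{ij}$ becomes $ij/N^2-t'$ with $t'\in[0,1]$, and the factor is at most $3/2$. We proved the bound at accuracy $2n^{-3}$, so it holds for this ranking constraint at accuracy $n^{-3}$. ∎

## D Proof of Theorem 4

Let $n'=n/2$. Warren (1968) proved that $J$ quadratic polynomials in $V\le J$ real variables have at most $(8eJ/V)^V$ sign patterns without zeros. Hence $n'\times n'$ matrices of rank at most $\rho\le n'/2$ have at most $(4en'/\rho)^{2n'\rho}$ such patterns.

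For a small constant $\beta>0$, fewer than $2^{n'^2}$ sign matrices therefore lie within Hamming distance $\beta n'^2$ of a pattern of rank at most $\beta n'$. Choose a binary matrix $Z$ whose sign matrix $(2Z_{ij}-1)$ is not among them. With $\bar Z$ its complement, set
$$A=\begin{pmatrix}Z&\bar Z\\ \bar Z&Z\end{pmatrix},\qquad D=A-\tfrac23\mathbf 1\mathbf 1^\top .$$
The plan $Q=2A/n^2$ belongs to $\mathcal U$ and gives margin $1/3$.

Draw $G$ from (8), and put $X=e^{-1/2}M(z)$. Suppose $\|\Xi\|_\infty\le3\sqrt{\log n}$ and the output $z$ is $\epsilon$-stationary. Jensen's inequality gives $Q\cdot\log P\le\log(Q\cdot P)\le\log(4/n^2)$. Also $P\cdot\log P\ge-2\log n-O(1)$. Thus (6) with $\theta=0$ gives $a\le O(1)$, and $a\ge-3$ as before.

Comparing row sums and column sums shows that $x$ and $y$ each have range at most $|a|+o(1)$. All entries of $P$ are therefore within a factor $e^{3|a|+o(1)}$ of each other, and they are $\Theta(n^{-2})$. Exactly half the entries of $A$ are ones, and they carry mass at least $2/3-o(1)$. So that factor is at least $2-o(1)$, which gives $|a|\ge1/5$.

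Let $T_{ij}=\exp(x_i+y_j-a/6-1/2)$, a matrix of rank one. Then
$$X_{ij}-T_{ij}=T_{ij}\big(e^{a(A_{ij}-1/2)}-1\big).$$
This has the sign of $a(2A_{ij}-1)$ and magnitude at least $\alpha'n^{-2}$, for a constant $\alpha'>0$.

Suppose the work is at most a small constant times $n^2$, so that $m+1\le\beta n'$ and $|S|\le\beta n'^2$. If some $Y\in\mathcal V$ had $\|X-Y\|_\infty<\alpha'n^{-2}$, then $Y-T$ would have the same signs as $X-T$. Outside $S$, the sign matrix of $Z$ would then agree with the signs of a matrix of rank at most $m+1$. A small perturbation of its factors removes any zero entries, so this contradicts the choice of $Z$.

Hence success implies $\operatorname{dist}_2(X,\mathcal V)\ge\alpha'n^{-2}$. By (9), the success probability is $o(1)$. ∎

## E Proof of Proposition 1

Let $U,V\in\{0,1\}^{N\times N}$. Index the rows by $(i,k)\in[N]^2$ and the columns by $(j,l)\in[N]^2$. Set
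$$G_{(i,k),(j,l)}=1-\frac{U_{ij}}n,\qquad D_{(i,k),(j,l)}=-\frac{(k-l)^2}{2n},$$
$$r_{(i,k)}=\frac1n,\qquad c_{(j,l)}=\frac{\omega_{jl}}N,\qquad\omega_{jl}=\frac{1+V_{jl}}{\sum_{j'}(1+V_{j'l})}.$$
Each value of the second coordinate has mass $1/N$ in both marginals, so $D\cdot P\ge0$ is feasible. The shift in Appendix C.4 turns $D$ into a ranking constraint and changes the accuracy by a constant factor.

At an $O(n^{-4})$-stationary point, the mass with $k\ne l$ is $O(n^{-3})$. Within each block $k=l$, the row and column sums therefore have relative error $O(n^{-2})$. Fix $k$, and write $\xi_i=e^{x_{(i,k)}}$ and $\chi_j=e^{y_{(j,k)}}$. The entries of the block are $\xi_i\chi_j(1-U_{ij}/n)$.

The column sums give $\chi_j/\sum_{j'}\chi_{j'}=\omega_{jk}(1+O(1/n))$. Substituting this into the row sums gives
$$\frac1{n\,\xi_i\sum_j\chi_j}=1-\frac{(U\omega)_{ik}}n+O(n^{-2}).$$
The dual point thus determines $U\omega$ with entrywise error $O(1/n)$. Multiply column $k$ by $\sum_j(1+V_{jk})\le2N$ and subtract the row sums of $U$. The result is $UV$ with error $O(1/N)$, and rounding recovers it exactly. All steps other than the solve take $O(N^2)$ operations. ∎
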